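# Classification of Sets with Long Memory: The Price of Losing the Order

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that the members of a set come from a Gaussian time series whose correlations decay like $t^{-\alpha}$, with $\alpha<1/2$. Classifiers built on the sample covariance then behave as if a set of size $m$ had only $m^{2\alpha}$ independent members. We ask whether any procedure can do better. The ordered series is worth $m$ observations, so the question is what is lost with the order. We show that the answer changes when the dimension $p$ is of order $\log m$. For $p\le c\log m$, no function of the unordered set improves on $m^{2\alpha}$ by more than a power of $p$, even if the dependence is completely known. For $p\ge C\log m$, under a condition met by the standard long-memory models, differences of nearest neighbours restore the rates for independent data. For separable processes the set is then asymptotically equivalent to an independent sample. Parallel results hold for estimating the difference of two precision matrices. The lower bound rests on an inequality for symmetric functions of independent, non-identically distributed variables.

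## 1. Introduction

In many classification problems a label belongs to a whole collection of measurements. A tissue sample, for example, is normal or cancerous, while the features are recorded on its individual nuclei. This task is known as set classification (Ning and Karypis, 2009; Jung and Qiao, 2014). The members of a set are usually dependent, because they are neighbours in space or time. Their positions, however, are not part of the data.

Ren, Jung and Qiao (2020) developed a theory of set classification for Gaussian classes. They showed that with $m$ independent members the Bayes risk decays exponentially in $m$. They also proposed the CLIPS classifier, whose quadratic coefficient is estimated from $N$ sets at the entrywise rate $\{\log p/(Nm)\}^{1/2}$. For sets generated by a vector linear process, they report that these conclusions persist under short-range dependence and change substantially under long-range dependence. Is this change caused by the method, or by the problem?

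The slowdown of the sample covariance is classical. If correlations decay like $t^{-\alpha}$ with $\alpha<1/2$, it converges at the rate $m^{-\alpha}$ (Rosenblatt, 1961). Regularized estimators inherit this rate. Shu and Nan (2019) give upper bounds in this range, and prove minimax optimality in settings where the independent-data rate is retained. See Zhai, Kolar and Wu (2026) for recent work on inference. The rate $m^{-\alpha}$ also appears for robust scale estimators (Lévy-Leduc et al., 2011), as one expects from the expansion of the empirical process in Dehling and Taqqu (1989).

These results concern particular statistics and do not give a lower bound. Indeed, no such bound holds for the ordered series, where likelihood methods converge at the rate $m^{-1/2}$ (Fox and Taqqu, 1986; Dahlhaus, 1989). A lower bound must therefore use the loss of the order. The likelihood of a set is a sum of $m!$ Gaussian densities, and one has to rule out every way of exploiting the fine structure of the point cloud.

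In this work we prove such a bound and locate, up to constants, the dimension at which it stops being true. Say that a set has *effective size* $n$ if the smallest covariance difference that permits accurate classification is of order $n^{-1/2}$. Our findings are as follows.

| Data | Effective size |
|---|---|
| Ordered series, any $p$ | $m$ |
| Set, $p$ fixed | $m^{2\alpha}$ |
| Set, $p\le c\log m$ | $m^{2\alpha}$, up to a power of $p$ |
| Set, $p\ge C\log m$, under Condition 3 | $m$ |

The main result is the lower bound in Section 2. It allows arbitrary cross-dependence between coordinates, subject to two-sided spectral bounds. To our knowledge it is new even for the variance of scalar fractional Gaussian noise.

The idea is that a symmetric function responds, to first order, only to the mean flux of the points. Changing the covariance moves each point $x$ with a velocity $Hx$. We produce nearly the same flux by translating long blocks of the series. Under long memory such translations are hard to detect, even with the order known.

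The nearest earlier work on unordered data concerns other models. The broken sample problem (DeGroot and Goel, 1980; Bai and Hsing, 2005) asks what can be learned from independent pairs after the pairing is lost. Han and Niles-Weed (2024) bound the $\chi^2$ divergence between a permutation mixture and its i.i.d. counterpart. Harchaoui, Liu and Pal (2024) apply chaos decompositions to averages over permutations. We need a local comparison of two shuffled dependent processes, and obtain it from the Hoeffding (1948) decomposition and Malliavin's integration by parts (Nualart, 2006).

Section 3 describes a modification of CLIPS based on nearest neighbours, and Section 4 gives its properties. This direction is elementary. That logarithmic dimension can reveal a hidden arrangement is familiar from database alignment (Dai, Cullina and Kiyavash, 2019); see also Bagaria et al. (2020). All proofs are in the Supplementary Materials.

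## 2. Set Classification under Long Memory

A set from Class $y\in\{1,2\}$ is the unordered collection
$$
\mathcal X=\{X_1,\dots,X_m\},\qquad X_t=\Sigma_y^{1/2}G_t ,
$$
where $m\ge2$ and $(G_t)$ is a centred stationary Gaussian process in $\mathbb R^p$ with $\operatorname{Cov}(G_t)=I$. Both classes have prior probability $1/2$. Let $P_y$ be the law of $\mathcal X$, and put
$$
\nabla=\Sigma_2^{-1}-\Sigma_1^{-1},\qquad D=\|\nabla\|_F .
$$
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry.

**Condition 1.** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[C_e^{-1},C_e]$, where $C_e\ge2$.

**Condition 2.** For some $\alpha\in(0,1/2)$, the spectral density matrix $\Phi$ of $(G_t)$ satisfies
$$
C_f^{-1}|\omega|^{\alpha-1}I\preceq \Phi(\omega)\preceq C_f|\omega|^{\alpha-1}I,\qquad 0<|\omega|\le\pi .
$$

Condition 2 holds when the coordinates are independent fractional Gaussian noises with Hurst index $1-\alpha/2>3/4$. It also holds for fractional ARIMA processes with $d=(1-\alpha)/2$. We call the process *separable* if $\operatorname{Cov}(G_s,G_t)=\rho(s-t)I$. Separability is assumed only where stated.

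Positive constants $c,C$ depend only on the constants in the Conditions and may change from line to line.

### 2.1 Two Covariance-engaged Classifiers

Suppose first that all parameters are known. With $S=m^{-1}\sum_tX_tX_t^T$, the quadratic statistic of Ren, Jung and Qiao (2020) leads to the rule
$$
\text{choose Class 1 if }\ \operatorname{tr}(\nabla S)>\operatorname{tr}\{\nabla(\Sigma_1+\Sigma_2)\}/2. \tag{2.1}
$$

If the order were available, one could use instead
$$
S^\circ=\frac1{m-1}\sum_{t<m}(X_{t+1}-X_t)(X_{t+1}-X_t)^T .
$$
Its mean is $\Sigma_y^\circ=\Sigma_y^{1/2}\Lambda\Sigma_y^{1/2}$, where $\Lambda=\operatorname{Cov}(G_1-G_0)$. With $\Delta=\Sigma_1^\circ-\Sigma_2^\circ$, the corresponding rule is
$$
\text{choose Class 1 if }\ \operatorname{tr}(\Delta S^\circ)>\operatorname{tr}\{\Delta(\Sigma_1^\circ+\Sigma_2^\circ)\}/2. \tag{2.2}
$$

**Proposition 1.** *Suppose that Conditions 1–2 hold. The risk of (2.1) is at most $2\exp\{-c\min(m^{2\alpha}D^2,m^\alpha D)\}$. The risk of (2.2) is at most $2\exp(-cmD^2)$.*

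Thus (2.1) succeeds when $D\gg m^{-\alpha}$, and (2.2) when $D\gg m^{-1/2}$. Only (2.1) is a function of the set.

### 2.2 Bayes Risk

The Bayes risk for a set is $R_B=\{1-\mathrm{TV}(P_1,P_2)\}/2$. Our main theorem bounds this distance. We state it for $N$ independent sets, so that it also applies to training.

**Theorem 1.** *Suppose that Conditions 1–2 hold. There are constants $c,C$ such that, if $p\le c\log m$, then for all $N\ge1$ and $2\le q\le m^{c}$,*
$$
\mathrm{TV}\big(P_1^{\otimes N},P_2^{\otimes N}\big)\le Ne^{-q}+C(pq)^C\sqrt N\,m^\alpha D .
$$

Taking $N=1$, letting $q$ grow slowly, and using Proposition 1 gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, let $m\to\infty$. Then $R_B\to1/2$ if $p^Cm^\alpha D\to0$, and $R_B\to0$ if $m^\alpha D\to\infty$.*

For fixed $p$ the critical separation is therefore exactly of order $m^{-\alpha}$. In the whole range $m^{-1/2}\ll D\ll m^{-\alpha}$, the ordered series is classified with vanishing error, while every set classifier is asymptotically a coin toss.

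**Remark 1.** Take $p=1$. By Theorem 1, no permutation-invariant estimator of the variance of fractional Gaussian noise with Hurst index $\mathsf H>3/4$ converges, locally uniformly, faster than $m^{2\mathsf H-2}$. This holds even if $\mathsf H$ is known, and it requires no smoothness of the estimator.

**Remark 2.** The dimension that matters is that of the serially dependent part. Append any number of coordinates that are white noise, independent of $(G_t)$, with the same law in both classes. The distance in Theorem 1 does not change. Hence, over a class of linear processes restricted only by upper bounds on the memory, the rate $m^{-\alpha}$ cannot be improved in any dimension. An unknown common mean can only make the problem harder.

## 3. Methodologies

We now estimate $\nabla$ from $N$ independent training sets per class. Assume that $\nabla$ has at most $s_q$ nonzero entries, and that every column of $\Sigma_y^{-1}$ has $\ell_1$ norm at most $C_{\ell1}$.

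### 3.1 The Pooled Covariance Approach

Given estimates $\hat\Sigma_y$ and a level $\lambda$, compute the CLIME estimators (Cai, Liu and Luo, 2011)
$$
\tilde\Omega_y\in\operatorname*{argmin}_{\Omega}\sum_{i,j}|\Omega_{ij}|\quad\text{subject to}\quad\|\hat\Sigma_y\Omega-I\|_\infty\le C_{\ell1}\lambda. \tag{3.1}
$$
Obtain $\tilde\nabla$ from $\tilde\Omega_2-\tilde\Omega_1$ by setting to zero all entries of absolute value at most $4C_{\ell1}^2\lambda$. When $\hat\Sigma_y$ is the average of $S$ over the sets of Class $y$, this is the quadratic step of CLIPS, apart from centring and symmetrization.

### 3.2 An Approach via Nearest Neighbours

Within a set, find the $m-1$ pairs $\{x,x'\}$ with the smallest Euclidean distances. Let $S^{\rm nn}$ be the average of $(x-x')(x-x')^T$ over these pairs. It is a function of the unordered set, is unaffected by a common mean, and uses no knowledge of the dependence.

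The *nearest-neighbour rule* is (2.2) with $S^{\rm nn}$ in place of $S^\circ$. For estimation in the separable case, let $\hat\Sigma_y$ in (3.1) be the class average of $S^{\rm nn}/\{2-2\rho(1)\}$. If $\rho(1)$ is unknown, omitting the divisor only multiplies the target $\nabla$ by a positive constant.

## 4. Theoretical Properties

The nearest-neighbour method requires consecutive observations to be the closest on average.

**Condition 3.** There is $\kappa>0$ such that, in both classes and for all $t\ge2$,
$$
\mathbb E|X_t-X_0|^2\ge \mathbb E|X_1-X_0|^2+\kappa p .
$$

For a separable process, this follows from Condition 1 whenever $\rho(1)>\sup_{t\ge2}\rho(t)$. Fractional Gaussian noise and fractional ARIMA$(0,d,0)$ have this property.

**Theorem 2.** *Suppose that Conditions 1–3 hold. The risk of the nearest-neighbour rule, and hence $R_B$, is at most*
$$
2\exp(-cmD^2)+m^2e^{-cp}.
$$
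*If the process is separable, there is a randomized map, depending only on $\rho$, that turns $\mathcal X$ into a sample within total variation $m^2e^{-cp}$ of $m$ independent $N(0,\Sigma_y)$ vectors. Conversely, $\mathcal X$ can be generated exactly from such a sample.*

For $p\ge C\log m$, a separable long-memory set is thus asymptotically equivalent to an independent sample of the same size. In particular, the two Bayes risks differ by $o(1)$. The same transition occurs at the training stage.

**Theorem 3.** *Suppose that Conditions 1–2 hold, and let $x\ge1$.*

*(a) For the pooled covariance approach, take $\lambda=C\{(x/N)^{1/2}+x/N\}m^{-\alpha}$. With probability at least $1-4p^2e^{-x}$,*
$$
\operatorname{supp}(\tilde\nabla)\subset\operatorname{supp}(\nabla),\qquad
\|\tilde\nabla-\nabla\|_\infty\le8C_{\ell1}^2\lambda,\qquad
\|\tilde\nabla-\nabla\|_F\le8C_{\ell1}^2\sqrt{s_q}\,\lambda. \tag{4.1}
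$$

*(b) Let $p\le c\log m$ and $\log(8N)\le m^c$. For every estimator $\hat\nabla$ based on the unordered training sets, there are $\Sigma_1,\Sigma_2$ satisfying Condition 1, with $s_q=1$ and $C_{\ell1}=2$, for which*
$$
\mathrm{pr}\Big(\|\hat\nabla-\nabla\|_\infty\ge c\{p\log(8N)\}^{-C}(Nm^{2\alpha})^{-1/2}\Big)\ge3/8 .
$$

*(c) Suppose that the process is separable and Condition 3 holds. For the nearest-neighbour approach, take $\lambda=C[\{x/(Nm)\}^{1/2}+x/(Nm)]$. Then (4.1) holds with probability at least $1-4p^2e^{-x}-2Nm^2e^{-cp}$.*

Parts (a) and (b) show that, in low dimensions, the pooled approach is minimax optimal up to logarithmic factors. Part (c), with $x\asymp\log p$, recovers the independent-data rate $\{\log p/(Nm)\}^{1/2}$ once $p\ge C\log(Nm)$ and $\log p\le Nm$. This range includes the high-dimensional regime for which CLIPS was designed.

**Remark 3.** The constants in $p\le c\log m$ and $p\ge C\log m$ do not match, and we do not determine the effective size between them. We have not optimized the power of $p$ in Theorem 1.

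## Supplementary Materials

### S1. Notation and Technical Lemmas

We write $\partial$ for a gradient or Jacobian, $\partial_t$ for the gradient in the $t$th point, and $[z]^2=|z|^2+\|\partial z\|_F^2$. We use three standard facts about a standard normal vector $Z$; for the first two see Nualart (2006) and Janson (1997).

* **(G1)** Let $b$ be a $C^1$ vector field with $[b]$ of polynomial growth. Then $\delta(b)=Z^Tb-\operatorname{div}b$ has mean zero and $\mathbb E\delta(b)^2\le\mathbb E[b]^2$. Also $\mathbb E\,b^T\partial\varphi=\mathbb E\,\varphi\,\delta(b)$ for bounded smooth $\varphi$ with bounded gradient.
* **(G2)** A polynomial $P$ of degree at most $k$ satisfies $\operatorname{Var}P\le\mathbb E|\partial P|^2\le k\,\mathbb EP^2$. For $q\ge2$ it satisfies $\|P\|_{L_q}\le C_kq^{k/2}\|P\|_{L_2}$, also when $P$ is vector-valued.
* **(G3)** For symmetric $A$, $\mathrm{pr}(|Z^TAZ-\operatorname{tr}A|>2\sqrt x\|A\|_F+2x\|A\|)\le2e^{-x}$.

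For a finitely supported sequence $g$ in $\mathbb R^p$, define
$$
Q(g)=\sum_{I}|I|^{-2-\alpha}\Big|\sum_{t\in I}g_t\Big|^2=\sum_{s,t}r(s-t)\,g_s^Tg_t ,
$$
where $I$ runs over the finite integer intervals and
$$
r(t)=\sum_{h\ge1}h^{-2-\alpha}(h-|t|)_+\asymp(1+|t|)^{-\alpha}.
$$
The Fourier symbol of $Q$ is $\sum_hh^{-2-\alpha}\sin^2(h\omega/2)/\sin^2(\omega/2)$. Splitting the sum at $h=\pi/|\omega|$ shows that it is of order $|\omega|^{\alpha-1}$. Let $R=(r(s-t))_{s,t\le m}$, so that $R\succeq I$. By Condition 2, $G=(G_1,\dots,G_m)$ satisfies
$$
cR\otimes I\preceq\operatorname{Cov}(G)\preceq CR\otimes I. \tag{S.1}
$$

Fix a constant $\tau\in(0,1/2]$ with $\operatorname{Cov}(G)\succeq2\tau I$, and put $v=1-\tau$. We may write
$$
G_t=U_t+\sqrt\tau\,\xi_t ,
$$
where the $\xi_t$ are i.i.d. $N(0,I)$ and independent of the Gaussian vector $U$. The covariance $V=(V_{st})$ of $U$ also satisfies (S.1), and $V_{tt}=vI$.

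Given $B\le m$, let $\ell=\lfloor m/B\rfloor$. Divide $\{1,\dots,m\}$ into consecutive blocks $I_1,\dots,I_B$ of length $\ell$ or $\ell+1$. Note that $m/\ell\le2B$.

Let $\gamma$ be the $N(0,I_p)$ density, and let $h_a$, $a\in\mathbb N_0^p$, be its orthonormal Hermite polynomials. Define
$$
W_a(U_t)=\mathbb E\{h_a(G_t)\mid U\}=v^{|a|/2}h_a(U_t/\sqrt v),\qquad
F_a^b=\frac Bm\sum_{t\in I_b}W_a(U_t),\qquad F_a=\frac1B\sum_bF_a^b .
$$
Finally, put $K=\lfloor1/\alpha\rfloor+1$ and $\sigma_k^2=\ell^{-2}\sum_{s,t\le\ell}r(s-t)^k$.

The first lemma is the only place where the loss of the order is used.

**Lemma 1.** *Let $Z_1,\dots,Z_m$ be independent, with positive densities $f_t$. Let $\varphi$ be a bounded symmetric function, and put $g_t(x)=\mathbb E(\varphi\mid Z_t=x)-\mathbb E\varphi$ and $\mu_{st}=\min(f_s,f_t)$. For any integrable functions $\psi_{st}$ with $\int\psi_{st}=0$,*
$$
\Big\{\sum_{s\ne t}\int\psi_{st}(g_s-g_t)\Big\}^2\le4\operatorname{Var}(\varphi)\sum_{s\ne t}\frac{\int\psi_{st}^2/\mu_{st}}{\int\mu_{st}} .
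$$

**Lemma 2.** *(i) If $y=(y_t)_{t\le m}$ takes the constant value $y^b\in\mathbb R^p$ on $I_b$, then $y^TV^{-1}y\le C\ell^\alpha\sum_b|y^b|^2$.*

*(ii) If $g^b$ is supported on $I_b$, then $Q(\sum_bg^b)\le CB^{1-\alpha}\sum_bQ(g^b)$.*

**Lemma 3.** *(i) Variables $F_a^b$ of different degrees $|a|$ are orthogonal. For $k\le K+1$, the second-moment matrix of $(F_a^b)_{|a|=k}$ lies between $c\sigma_k^2I$ and $C\sigma_k^2I$. Moreover, $\sigma_1^2\le C\ell^{-\alpha}$, and $c\ell^{-\alpha/2}\sigma_{k-1}\le\sigma_k\le C\sigma_{k-1}$ for $k\ge1$.*

*(ii) For $|a|\ge K$, $\mathbb E(F_a^b)^2\le Cv^{|a|}/\ell$.*

*(iii) For each $s$, at most $C\varepsilon^{-2K}p^K$ indices $t$ have $\|V_{st}\|>\varepsilon$.*

The upper bounds for $F_a^b$ also hold for the averages $F_a$. The lemmas are proved in Section S4.

### S2. Proof of Theorem 1

We construct $\zeta=\zeta(U)\in[0,1]$, with $\mathrm{pr}(\zeta\ne1)\le e^{-q}$, that has the following property. For every $p\times p$ matrix $H$ with $\|H\|\le1$, and every smooth, compactly supported, symmetric function $\varphi$ of $m$ points,
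$$
\Big|\mathbb E\Big\{\zeta\sum_t(HG_t)^T\partial_t\varphi(G)\Big\}\Big|\le C(pq)^Cm^\alpha\{\operatorname{Var}\varphi(G)\}^{1/2}. \tag{S.2}
$$
Steps 1–4 prove (S.2), and Step 5 deduces the theorem.

**Step 1: block translations with the right flux.** Let $f_t$ be the $N(U_t,\tau I)$ density, and let $f=m^{-1}\sum_tf_t$. Then $\int h_af=F_a$. The vector $T_a=\int x\,h_a(x)f(x)\,dx$ has coordinates
$$
(T_a)_i=\sqrt{a_i}\,F_{a-e_i}+\sqrt{a_i+1}\,F_{a+e_i}. \tag{S.3}
$$
There are $d\le(p+1)^K$ indices with $|a|\le K$. Define
$$
Y_b=\big(F_a^b/\sigma_{|a|}\big)_{|a|\le K}\in\mathbb R^d,\qquad\Gamma=\frac1B\sum_bY_bY_b^T .
$$
Let $M$ be the $p\times d$ matrix with columns $T_a/(\sigma_{|a|}\ell^{\alpha/2})$. By Lemma 3(i) and (G2), all entries of $Y_b$, $\Gamma$ and $M$ are polynomials in $U$ of degree at most $2K$ with $L_2$ norm at most $C$. Lemma 3(i) also gives $\mathbb E\Gamma\succeq2c_1I$ for a constant $c_1>0$.

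The gradient of $Y_{ba}Y_{ba'}$ with respect to $U$ is supported on $I_b$. Hence (G2), (S.1) and Lemma 2(ii) give
$$
\operatorname{Var}\Gamma_{aa'}\le C\,\mathbb EQ(\partial\Gamma_{aa'})\le CB^{-1-\alpha}\sum_b\mathbb EQ\{\partial(Y_{ba}Y_{ba'})\}\le CB^{-\alpha}.
$$

Let $\eta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put
$$
\zeta=\eta\big(2\|\Gamma-\mathbb E\Gamma\|_F^2/c_1^2\big)\;\eta\big(\|M\|_F^2/B\big).
$$
By (G2) and Markov's inequality,
$$
\mathrm{pr}(\zeta\ne1)\le\big(Cdq^KB^{-\alpha/2}\big)^q+\big(C\sqrt{dp}\,q^KB^{-1/2}\big)^q .
$$
This is at most $e^{-q}$ for $B=\lceil(pq)^{C_1}\rceil$ with $C_1$ large. We have $B\le m$ if the constant $c$ in the theorem is small.

On the support of $\zeta$ we have $\Gamma\succeq c_1I$. There we define
$$
u^b=\ell^{\alpha/2}HM\Gamma^{-1}Y_b,\qquad u_t=u^b\quad(t\in I_b).
$$
Since $B^{-1}\sum_bu^bY_b^T=\ell^{\alpha/2}HM$,
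$$
\frac1B\sum_bu^bF_a^b=HT_a\qquad(|a|\le K). \tag{S.4}
$$
Moreover, $B^{-1}\sum_b|u^b|^2=\ell^\alpha\operatorname{tr}(HM\Gamma^{-1}M^TH^T)\le CB\ell^\alpha$. Thus $|u_t|\le\bar u$, where $\bar u^2=CB^2\ell^\alpha\ge1$.

We now split the velocity in (S.2) as
$$
HG_t=u_t+w_t(G_t),\qquad w_t(x)=Hx-u_t .
$$

**Step 2: the cost of the translations.** Write $U=V^{1/2}Z$, and apply (G1) in $Z$ to the field $V^{-1/2}(\zeta u)$, extended by zero outside the support of $\zeta$. Both $\zeta u$ and its partial derivatives are constant on blocks. Lemma 2(i) therefore gives
$$
\mathbb E\big[V^{-1/2}\zeta u\big]^2\le C\ell^{2\alpha}\sum_b\mathbb E\big[\zeta M\Gamma^{-1}Y_b\big]^2\le Cp^CB\ell^{2\alpha},
$$
with derivatives taken in $Z$. The last inequality follows from the product rule and Hölder's inequality. Indeed, $\|\Gamma^{-1}\|\le C$ on the support of $\zeta$. By (G2), the entries of $M,\Gamma,Y_b$ and their $Z$-gradients have bounded moments of every fixed order. Hence
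$$
\Big|\mathbb E\Big\{\zeta\sum_tu_t^T\partial_t\varphi\Big\}\Big|^2\le Cp^CB\ell^{2\alpha}\operatorname{Var}\varphi. \tag{S.5}
$$

**Step 3: exchanging the remaining velocities.** Condition on a value of $U$ in the support of $\zeta$. The $G_t$ are then independent with densities $f_t$. Let $g_t$ be as in Lemma 1 for this conditional law. We must bound
$$
\mathcal E=\mathbb E\Big\{\sum_tw_t(G_t)^T\partial_t\varphi\ \Big|\ U\Big\}=\sum_t\int f_t\,w_t^T\partial g_t .
$$

Define
$$
L=f/\gamma,\qquad\chi=1-\eta(4L),\qquad\beta_t=\frac{\chi f_t}{mf},\qquad J=\frac1m\sum_tf_tw_t .
$$
Thus $\chi=0$ where $L\le1/4$, and $\chi=1$ where $L\ge1/2$. Also $\sum_t\beta_t=\chi$ and $f_s\beta_t=f_t\beta_s$. The function $J$ is the remaining flux.

Write $s\sim t$ if $\|V_{st}\|>\varepsilon$, where $\varepsilon\in(0,v/2)$ is a constant chosen in Step 4. This relation is symmetric, and $t\sim t$. For $s\not\sim t$ we transfer the share $\beta_t$ of the velocity of point $s$ to point $t$. This gives the identity
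$$
\mathcal E=\sum_{s\not\sim t}\int f_s\beta_t\,w_s^T\partial(g_s-g_t)+\sum_t\int f_t\,z_t^T\partial g_t ,
$$
where
$$
z_t=w_t+\sum_{s:\,s\not\sim t}\beta_s(w_s-w_t)=\frac{\chi J}{f}+(1-\chi)w_t+\sum_{s:\,s\sim t}\beta_s(u_s-u_t). \tag{S.6}
$$

In the first sum, integrate by parts and apply Lemma 1 with $\psi_{st}=-\operatorname{div}(f_s\beta_tw_s)$ for $s\not\sim t$, and $\psi_{st}=0$ otherwise. In the second, use (G1) and $\sum_t\int g_t^2f_t\le\operatorname{Var}(\varphi\mid U)$. We obtain
$$
\mathcal E^2\le C\operatorname{Var}(\varphi\mid U)\Big\{\sum_t\int f_t[z_t]^2+\sum_{s\not\sim t}\frac{\int\psi_{st}^2/\mu_{st}}{\int\mu_{st}}\Big\}. \tag{S.7}
$$

**Step 4: bounding the terms in (S.7).** We show that the expression in braces, restricted to the support of $\zeta$, has expectation at most $e^{Cp}B\bar u^2$. Put $\langle x\rangle=\sqrt p+|x|$, so that $[w_t]\le C\bar u\langle x\rangle$.

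We need two preliminary bounds. First, Jensen's inequality with weights $f_t/(mf)$ gives, as in Jiang and Zhang (2009),
$$
|\partial\log f|^2\le\sum_t\frac{f_t}{mf}\frac{|x-U_t|^2}{\tau^2}\le\frac2\tau\log\frac{(2\pi\tau)^{-p/2}}{f}.
$$
Hence $|\partial\log f|+|\partial\log L|\le C\langle x\rangle$ on $\{L\ge1/4\}$. Consequently
$$
|\partial\chi|\le C\langle x\rangle1\{1/4\le L\le1/2\},\qquad
[\beta_t]\le C(\langle x\rangle+|U_t|)\min\Big(1,\frac{f_t}{m\gamma}\Big). \tag{S.8}
$$

Second, the recursions for $x_ih_a$ and $\partial_ih_a$ show that any $j=\sum_aj_ah_a$ satisfies
$$
\int\big(\langle x\rangle^4|j|^2+\langle x\rangle^2\|\partial j\|_F^2\big)\gamma\le Cp^C\sum_a(1+|a|)^2|j_a|^2. \tag{S.9}
$$
We also use $\sum_a(1+|a|)^3v^{|a|}\le C(1-\sqrt v)^{-p}\le e^{Cp}$.

*The first term of (S.6).* The function $j=J/\gamma$ has Hermite coefficients
$$
j_a=HT_a-B^{-1}\sum_bu^bF_a^b .
$$
These vanish for $|a|\le K$, by (S.4). For $|a|>K$,
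$$
|j_a|^2\le2|T_a|^2+2\bar u^2B^{-1}\sum_b(F_a^b)^2 .
$$
By (S.3) and Lemma 3(ii), the right side has mean at most $Cp\bar u^2(1+|a|)v^{|a|}/\ell$. Since $\sum_tf_t=mL\gamma$ and $\chi J/f=\chi j/L$,
$$
\sum_t\int f_t[\chi J/f]^2\le Cm\int\langle x\rangle^2[j]^2\gamma .
$$
By (S.9), the expected contribution is at most $e^{Cp}\bar u^2m/\ell$.

*The second term of (S.6).* By (S.8),
$$
\sum_t\int f_t[(1-\chi)w_t]^2\le Cm\bar u^2\int1\{L\le1/2\}\langle x\rangle^4\gamma .
$$
Write $L=1+L'+L''$, where $L'=\sum_{1\le|a|<K}F_ah_a$ and $L''=\sum_{|a|\ge K}F_ah_a$. Then
$$
1\{L\le1/2\}\le(4L')^{2K}+(4L'')^2 .
$$
Regard $x$ as standard normal and independent of $U$. Then $L'$ is a Gaussian polynomial of bounded degree, with second moment at most $Cd\ell^{-\alpha}$. By (G2) and $K\alpha>1$,
$$
\mathbb E\int(L')^{2K}\langle x\rangle^4\gamma\le Cp^C/\ell .
$$
By (S.9) and Lemma 3(ii), $\mathbb E\int(L'')^2\langle x\rangle^4\gamma\le e^{Cp}/\ell$. The expected contribution is again at most $e^{Cp}\bar u^2m/\ell$.

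*The third term of (S.6).* By Lemma 3(iii), (S.8) and $\min(1,y)^2\le y$, its contribution is at most
$$
\frac{Cp^K\bar u^2}{m}\sum_{s\sim t}\int(\langle x\rangle+|U_s|)^2\frac{f_sf_t}{\gamma}
\le\frac{Cp^{2K}\bar u^2}{m}\sum_s\int(\langle x\rangle+|U_s|)^4\frac{f_s^2}{\gamma}.
$$
The expectation of each summand on the right is a Gaussian integral with exponent
$$
-|x-u|^2/\tau+|x|^2/2-|u|^2/(2v).
$$
Its maximum over $u$ is $\{1/2-1/(1+v)\}|x|^2$, so the form is negative definite. The expected contribution is at most $e^{Cp}\bar u^2$.

*The exchange terms.* Let $\vartheta=\langle x\rangle+|U_s|+|U_t|$. By (S.8),
$$
|\psi_{st}|\le C\bar u\,\vartheta^2f_sf_t/(m\gamma).
$$
The mass $\int\mu_{st}$ is twice the normal tail at $|U_s-U_t|/(2\sqrt\tau)$. Its reciprocal is at most $C(1+|U_s-U_t|)\exp\{|U_s-U_t|^2/(8\tau)\}$. Therefore
$$
\frac{\int\psi_{st}^2/\mu_{st}}{\int\mu_{st}}\le\frac{C\bar u^2}{m^2}\,e^{|U_s-U_t|^2/(8\tau)}\int\vartheta^5\,\frac{f_sf_t^2+f_s^2f_t}{\gamma^2}. \tag{S.10}
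$$
For $s\not\sim t$, the covariance of $(U_s,U_t)$ has eigenvalues in $[v-\varepsilon,v+\varepsilon]$. Its density at $(u,u')$ is thus at most
$$
e^{Cp}\exp\big[-(|u|^2+|u'|^2)/\{2(v+\varepsilon)\}\big].
$$
By symmetry, consider only $f_sf_t^2$. At $\varepsilon=0$, the exponent in the expectation of (S.10) is
$$
\Xi=-\frac{|x-u|^2}{2\tau}-\frac{|x-u'|^2}{\tau}+|x|^2+\frac{|u-u'|^2}{8\tau}-\frac{|u|^2+|u'|^2}{2v}.
$$
In the variables $y=u-vx$ and $y'=u'-vx$,
$$
\Xi=-\frac{|y|^2+|y'|^2}{2v\tau}+\frac{|y-y'|^2}{8\tau}-\frac{|\tau x-y'|^2}{2\tau}
\le-\frac{|y|^2+|y'|^2}{4\tau}-\frac{|\tau x-y'|^2}{2\tau}.
$$
So $\Xi$ is a sum of $p$ copies of a negative definite form on $\mathbb R^3$ that depends only on $\tau$. Fix $\varepsilon>0$ so small that the form remains negative definite. Then (S.10) has expectation at most $e^{Cp}\bar u^2/m^2$. There are fewer than $m^2$ pairs.

The four bounds prove the claim of this step. Apply the Cauchy–Schwarz inequality to (S.7) and add (S.5). The square of the left side of (S.2) is at most
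$$
\big(Cp^CB\ell^{2\alpha}+e^{Cp}B^3\ell^\alpha\big)\operatorname{Var}\varphi .
$$
For $p\le c\log m$ we have $e^{Cp}\le m^\alpha$. This proves (S.2).

**Step 5: integration along a path.** Put $A_\theta=(1-\theta)\Sigma_1^{1/2}+\theta\Sigma_2^{1/2}$ and $H_\theta=A_\theta^{-1}(\Sigma_2^{1/2}-\Sigma_1^{1/2})$. Condition 1 gives $\|H_\theta\|\le CD$.

Take independent copies $(U^i,G^i,\zeta_i)$, $i\le N$. Let $\varphi$ be smooth, compactly supported and symmetric within each set, with $|\varphi|\le1$. Define
$$
\Psi_\theta=\varphi(A_\theta G^1,\dots,A_\theta G^N),\qquad
\varphi_i(G^i)=\mathbb E\Big(\Psi_\theta\prod_{j\ne i}\zeta_j\ \Big|\ G^i\Big),
$$
where $A_\theta$ acts on each point. Each $\varphi_i$ is smooth, compactly supported and symmetric, and
$$
\frac{d}{d\theta}\,\mathbb E\Big(\Psi_\theta\prod_j\zeta_j\Big)=\sum_i\mathbb E\Big\{\zeta_i\sum_t(H_\theta G_t^i)^T\partial_t\varphi_i(G^i)\Big\}. \tag{S.11}
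$$

The variable $\zeta_i\varphi_i$ is the conditional expectation of $\Psi_\theta\prod_j\zeta_j$ given the $i$th copy. Hence $\sum_i\operatorname{Var}(\zeta_i\varphi_i)\le1$. Also $\mathbb E(\varphi_i-\zeta_i\varphi_i)^2\le e^{-q}$. We may assume $Ne^{-q}\le1$, and then $\sum_i\operatorname{Var}\varphi_i\le4$.

Since $\zeta$ does not depend on $H$, (S.2) bounds (S.11) by $C(pq)^C\sqrt N\,m^\alpha D$ in absolute value. Integrating over $\theta\in[0,1]$ and removing the cutoffs gives
$$
|\mathbb E\Psi_1-\mathbb E\Psi_0|\le2Ne^{-q}+C(pq)^C\sqrt N\,m^\alpha D .
$$
The supremum of the left side over $\varphi$ is $2\,\mathrm{TV}(P_1^{\otimes N},P_2^{\otimes N})$. ∎

### S3. Proofs of the Other Results

**Proof of Proposition 1.** Let $A$ be symmetric. By (S.1), $\sum_tX_t^TAX_t$ is a quadratic form in a standard normal vector. Its matrix has Frobenius norm at most $C\|R\|_F\|A\|_F$, and this also bounds its operator norm. Since $\alpha<1/2$, we have $\|R\|_F\le Cm^{1-\alpha}$.

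The two means of $\operatorname{tr}(\nabla S)$ differ by $\operatorname{tr}(\nabla\Sigma_1\nabla\Sigma_2)\ge D^2/C_e^2$. The first bound follows from (G3).

The differenced process $G_{t+1}-G_t$ has spectral density $|1-e^{i\omega}|^2\Phi(\omega)\preceq CI$. Integrating this density shows that $cI\preceq\Lambda\preceq CI$. The matrix of the quadratic form $(m-1)\operatorname{tr}(AS^\circ)$ therefore has Frobenius norm at most $C\sqrt m\|A\|_F$ and operator norm at most $C\|A\|$. The two means of $\operatorname{tr}(\Delta S^\circ)$ differ by $\|\Delta\|_F^2$, and $\|\Delta\|\le C$. By (G3), the risk of (2.2) is at most $2\exp(-cm\|\Delta\|_F^2)$.

It remains to show that $\|\Delta\|_F\ge cD$. The positive definite matrices $E_y=\Lambda^{1/2}\Sigma_y^{1/2}\Lambda^{1/2}$ satisfy
$$
\Lambda^{1/2}\Delta\Lambda^{1/2}=E_1^2-E_2^2=E_1(E_1-E_2)+(E_1-E_2)E_2 .
$$
Taking the inner product with $E_1-E_2$ gives $\|\Delta\|_F\ge c\|E_1-E_2\|_F\ge cD$. ∎

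**Proof of Theorem 2.** Each difference $X_s-X_t$ has covariance at most $4C_eI$. By (G3) and a union bound, with probability at least $1-m^2e^{-cp}$ all squared distances lie within $\kappa p/3$ of their means. On this event, Condition 3 shows that the $m-1$ closest pairs are exactly the consecutive pairs. Then $S^{\rm nn}=S^\circ$, and Proposition 1 gives the risk bound.

On the same event the closest pairs form a path, which determines the order up to reversal. Orient it at random, and use an arbitrary order if the pairs do not form a path. A separable process is reversible. Hence the resulting $m\times p$ matrix is within total variation $m^2e^{-cp}$ of the ordered data matrix. Multiplying the latter on the left by the inverse square root of $(\rho(s-t))_{s,t\le m}$ gives independent $N(0,\Sigma_y)$ rows. For the converse, multiply by the square root and discard the order. ∎

**Proof of Theorem 3.** Apply the bounds on quadratic forms from the proof of Proposition 1 to $N$ independent sets, with $A=(e_ie_j^T+e_je_i^T)/2$. For (c), also use the event $S^{\rm nn}=S^\circ$ in all $2N$ sets. By (G3), in both (a) and (c) we have $\|\hat\Sigma_y-\Sigma_y\|_\infty\le\lambda$ for $y=1,2$ with the stated probability.

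On this event $\Sigma_y^{-1}$ is feasible in (3.1). The program separates over columns, so each column of $\tilde\Omega_y$ has $\ell_1$ norm at most $C_{\ell1}$. Hence
$$
\|\tilde\Omega_y-\Sigma_y^{-1}\|_\infty\le C_{\ell1}\|\Sigma_y\tilde\Omega_y-I\|_\infty\le2C_{\ell1}^2\lambda .
$$
Thresholding at $4C_{\ell1}^2\lambda$ gives (4.1).

For (b), let $\Sigma_1=I$, and compare $\Sigma_2^{-1}=I$ with $\Sigma_2^{-1}=I+\theta e_1e_1^T$. Take $q=\log(8N)$ and $\theta=c(pq)^{-C}(Nm^{2\alpha})^{-1/2}$. By Theorem 1, the two laws of the training data are within total variation $1/4$. Any estimator of $\nabla_{11}$ therefore errs by at least $\theta/2$, with probability at least $3/8$, under one of them. ∎

### S4. Proofs of the Technical Lemmas

**Proof of Lemma 1.** For $s\ne t$ write
$$
\mathbb E(\varphi\mid Z_s=x,Z_t=y)-\mathbb E\varphi=g_s(x)+g_t(y)+g_{st}(x,y).
$$
By orthogonality of the Hoeffding decomposition, $\sum_{s\ne t}\|g_{st}\|^2\le2\operatorname{Var}\varphi$, with norms taken in $L_2(f_s\otimes f_t)$.

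Since $\varphi$ is symmetric, the left side of the display is symmetric in $(x,y)$. Thus $g=g_s-g_t$ satisfies
$$
g(x)-g(y)=g_{st}(y,x)-g_{st}(x,y).
$$
The product $\mu_{st}(x)\mu_{st}(y)$ is bounded by both $f_s(x)f_t(y)$ and $f_s(y)f_t(x)$. Let $\bar g$ be the $\mu_{st}$-weighted mean of $g$. Then
$$
2\int\mu_{st}\int(g-\bar g)^2\mu_{st}=\iint\{g(x)-g(y)\}^2\mu_{st}(x)\mu_{st}(y)\,dx\,dy\le4\|g_{st}\|^2 .
$$
Because $\int\psi_{st}=0$, the Cauchy–Schwarz inequality gives
$$
\Big(\int\psi_{st}\,g\Big)^2\le2\|g_{st}\|^2\,\frac{\int\psi_{st}^2/\mu_{st}}{\int\mu_{st}}.
$$
Take square roots, sum over $s\ne t$, and apply the Cauchy–Schwarz inequality again. ∎

**Proof of Lemma 2.** (i) Extend $y$ by zero, and let $\hat y$ be its Fourier transform. By (S.1), Parseval's identity and the Cauchy–Schwarz inequality,
$$
y^TV^{-1}y=\sup_g\frac{(y^Tg)^2}{g^TVg}\le C\int_{-\pi}^{\pi}|\omega|^{1-\alpha}|\hat y(\omega)|^2\,d\omega .
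$$
The terms with $h\le\pi/|\omega|$ show that $|\omega|^{1-\alpha}\le C\sum_{h\ge1}h^{\alpha-2}|1-e^{ih\omega}|^2$. Since $y$ is constant on blocks,
$$
\sum_t|y_{t+h}-y_t|^2\le C\min(h,\ell)\sum_b|y^b|^2 .
$$
The claim follows from $\sum_hh^{\alpha-2}\min(h,\ell)\le C\ell^\alpha$.

(ii) Let $A_b(h)=\sum_{|I|=h}|\sum_{t\in I}g_t^b|^2$. For $h\ge|I_b|$,
$$
A_b(h)=A_b(|I_b|)+(h-|I_b|)\Big|\sum_tg_t^b\Big|^2 .
$$
Hence $A_b(4\ell)\le A_b(h)\le(h/\ell)A_b(4\ell)$ for $h\ge4\ell$. In particular, $Q(g^b)\ge c\ell^{-1-\alpha}A_b(4\ell)$.

An interval of length $h<4\ell$ meets at most six blocks. One of length $h\ge4\ell$ meets at most $\min(B,2h/\ell)$ blocks. The Cauchy–Schwarz inequality gives
$$
Q\Big(\sum_bg^b\Big)\le6\sum_bQ(g^b)+\sum_bA_b(4\ell)\sum_{h\ge4\ell}h^{-2-\alpha}\,\frac h\ell\,\min\Big(B,\frac{2h}\ell\Big).
$$
The sum over $h$ is at most $CB^{1-\alpha}\ell^{-1-\alpha}$. ∎

**Proof of Lemma 3.** The vector $(W_a(U_t))_{|a|=k}$ consists of the normalized Wick monomials of degree $k$ in $U_t$. By Wick's formula (Janson, 1997), different degrees are orthogonal. The cross-moment matrix at times $s,t$ is the restriction of $V_{st}^{\otimes k}$ to symmetric tensors, in an orthonormal basis.

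The block matrix $\mathcal V_k=(V_{st}^{\otimes k})_{s,t}$ is a principal submatrix of $V^{\otimes k}$. Tensor powers preserve the order of positive semidefinite matrices, so (S.1) gives
$$
c^k\big(r(s-t)^k\big)_{s,t}\otimes I\preceq\mathcal V_k\preceq C^k\big(r(s-t)^k\big)_{s,t}\otimes I .
$$
Summing over a block proves the moment bounds in (i). The inequalities for $\sigma_k$ follow from $r(t)\asymp(1+|t|)^{-\alpha}$, which gives $c\ell^{-\alpha}\le r(t)\le C$ for $|t|\le\ell$.

Since $K\alpha>1$, the sequence $r(t)^K$ is summable, and so $\|\mathcal V_K\|\le C$. Next write $V_{st}=vO_s^TO_t$, where each $O_t$ has orthonormal columns. For $y=(y_t)$ put $z_t=(I\otimes O_t)y_t$. Then $|z|=|y|$ and
$$
y^T\mathcal V_{k+1}y=v\,z^T(\mathcal V_k\otimes I)z .
$$
Thus $\|\mathcal V_{k+1}\|\le v\|\mathcal V_k\|$, and $\|\mathcal V_k\|\le Cv^k$ for all $k\ge K$. Since $\mathbb E(F_a^b)^2\le(B/m)^2|I_b|\,\|\mathcal V_{|a|}\|$, this proves (ii).

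A block row of $\mathcal V_K$ has $p^K$ rows. Therefore
$$
\sum_t\|V_{st}\|^{2K}\le\sum_t\|V_{st}^{\otimes K}\|_F^2\le p^K\|\mathcal V_K\|^2\le Cp^K ,
$$
which proves (iii). ∎
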